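\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{\bf The Price of Constraints in Zeroth-Order Optimization\\ with Bounded Hessian Trace Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many function evaluations are needed to find an approximate KKT point of a smooth nonconvex problem with $n$ variables and $m$ constraints. We assume fixed bounds on the gradients, the initial gap and the trace norms of the Hessians, and a uniform constraint qualification. Without constraints, $O(\eps^{-2})$ evaluations are known to suffice in every dimension. We prove that constraints destroy this rate, even when they are linear and known in advance. Let $\eps$ be the stationarity tolerance, and let $\delta$, with $\eps^2\lesssim\delta\le\eps$, bound the violation and the summed complementarity. If $n$ is at least polylogarithmic in $1/\eps$, every randomized algorithm needs $\min\{n,m,\eps^{-2}\}^{1-o(1)}/\delta$ evaluations, up to logarithmic factors. For polynomially many constraints, a random-subspace sequential quadratic programming (SQP) method matches this bound in two regimes. For $\delta\asymp\eps^2$, the complexity is $\min\{n,m,\eps^{-2}\}\,\eps^{-2+o(1)}$. For $\delta=\eps$ and $n,m\ge\eps^{-2}$, it is $\eps^{-3+o(1)}$. The lower bound rests on a secret-sharing scheme that a small linear program can decode but that resists adaptive linear measurements.
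\end{abstract}

\section{Introduction}
This paper concerns problems of the form
\[
\textstyle\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m,
\]
in which a simulator returns the values of $f$ and $g$ but no derivatives. Finite differences along all coordinates reduce this setting to first-order optimization, at a cost of $n$ evaluations per step. Random-direction methods aim to avoid that cost.

For unconstrained problems it is now understood when they succeed. On general smooth functions, order $n\eps^{-2}$ evaluations are sufficient~\cite{NS} and, in high dimension, necessary~\cite{XY}. If the curvature is concentrated in few directions, an effective dimension takes the place of $n$~\cite{Yue,MeZO}. In particular, a pointwise bound on the trace norm of the Hessian gives $O(\eps^{-2})$ evaluations in every dimension~\cite{Aki}, and this is optimal~\cite{PTJ}.

For constrained problems, Zhang and Zardini~\cite{ZZ} proposed solving the SQP subproblem in a random subspace, following the feedback-linearization method of~\cite{ZOFL}. Their goal is an evaluation cost governed by the subspace dimension rather than by $n$. Both analyses, however, require more directions per iteration than there are constraints. This matters for simulation models, where one bound on a trajectory becomes a constraint for every time step. One might hope to avoid the cost by reusing old Jacobian information, or at least to avoid it when the constraints are known. This leads to our question: how many evaluations do the constraints themselves cost?

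Suppose that all gradients have norm at most $G$, that all Hessians have operator norm at most $L$ and trace norm at most $rL$, and that the initial gap is at most $\Delta$. Assume a uniform constraint qualification with a fixed constant. We seek stationarity $\eps$, with violation and summed complementarity at most $\delta\ge\eps^2/L$. We make three contributions.

First, with $k=\min\{n,m,G^2/\eps^2\}$, we prove that every randomized algorithm needs
\begin{equation}\label{eq:intro}
\frac{rL\Delta}{\eps^2}+\frac{k\Delta}{\delta}
\end{equation}
evaluations, up to logarithms and a factor $k^\gamma$ for any fixed small $\gamma>0$ (Theorem~\ref{thm:lower}). The result requires $n$, $G/\eps$ and $\Delta/\delta$ to exceed this lost factor. The hard constraints are linear and known to the algorithm, so there is no Jacobian to learn. Evaluations are exact and may be made at infeasible points.

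Second, we give a random-subspace SQP method whose cost is bounded independently of $n$ and grows only logarithmically with $m$ once $m$ is large (Theorem~\ref{thm:upper}). It allows nonlinear black-box constraints and accounts for finite-difference error. It attains~\eqref{eq:intro}, up to a factor $O(\log(m+1))$, if $\delta=\eps^2/L$ or if $n,m\ge G^2/\eps^2$.

Third, we deduce the optimal exponents in these two regimes, for fixed $G,L,r,\Delta$ and polynomially many constraints (Corollary~\ref{cor}). When $n,m\ge\eps^{-2}$, constraints raise the exponent of $1/\eps$ from $2$ to $3$ for $\delta=\eps$, and to $4$ for $\delta=\eps^2/L$. With access to gradients, known linear constraints leave the exponent at $2$. When $m=n\le\eps^{-2}$ and $\delta=\eps^2/L$, full finite differences are optimal up to a factor $\eps^{-o(1)}$ even for $r=1$.

The lower bound is the main contribution. The closest lower bounds we know concern unconstrained problems~\cite{XY,PTJ}, noisy convex constraints~\cite{AGD}, or constrained problems with derivative oracles, where the bound is $\Omega(\eps^{-2})$~\cite{Barrier}. The first term of~\eqref{eq:intro} is due to~\cite{PTJ} when $n\ge rL\Delta/\eps^2$ and no gradient bound is imposed. None of these works gives the second term.

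The difficulty is that a function of small Hessian trace norm barely notices isotropic noise in its argument. A very noisy gradient estimate is therefore almost as useful as the gradient. Our feasible set makes the next useful point a highly nonlinear function of the gradient, which no such estimate predicts. The construction combines secret sharing from codes~\cite{Massey}, the inner-product function~\cite{CG}, local polytopes as in linear programming decoding~\cite{FWK}, and a Fourier argument of the kind used for leakage resilience~\cite{BDIR}. We then chain many secrets. Hidden chains are a standard tool~\cite{Vav,CDHS}, and recursive ones appear in~\cite{OPW}. Ours is designed so that all stages share one polytope. The upper bound uses classical devices, namely a penalty form of SQP~\cite{Fletcher} and constraint aggregation~\cite{KS}.

\section{Preliminaries}
Throughout, $m\ge1$, and an equality constraint is written as two inequalities. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_*$ for the trace norm, and $J_g$ for the Jacobian of $g$. The letter $C$ denotes an absolute constant that may change from line to line.

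\begin{definition}[Approximate KKT point]\label{def:kkt}
A point $x$ is an $(\eps,\delta)$-KKT point if some $\mu\in\R^m_+$ satisfies
\[
\|\nabla f(x)+J_g(x)^\top\mu\|\le\eps,\qquad \|[g(x)]_+\|_\infty\le\delta,\qquad \textstyle\sum_i\mu_i|g_i(x)|\le\delta .
\]
\end{definition}

The choice $\delta=\eps$ gives the usual $\eps$-KKT point. The choice $\delta=\eps^2/L$ equals, up to a constant, the decrease guaranteed by one gradient step, and is invariant under changes of units. The KKT gap of~\cite{ZZ} takes the maximum of the terms $\mu_i|g_i(x)|$, which can be made arbitrarily small by repeating constraints. Our upper bound also applies to that gap, while our lower bound is for the sum.

One \emph{evaluation} at $x\in\R^n$ returns the exact values $f(x),g_1(x),\dots,g_m(x)$. An algorithm chooses its evaluation points and its output as measurable functions of earlier answers and a random seed. It knows the problem constants, may use unlimited computation, and need not output multipliers.

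We use the following standard facts~\cite{BLM,DS}. If $\xi\sim\mathcal N(0,I_n)$, then $\mathbb P(\|\xi\|>2\sqrt n)\le e^{-n/2}$, and $\operatorname{Var}\phi(\xi)\le\E\|\nabla\phi(\xi)\|^2$ for $C^1$ functions $\phi$ (the Poincar\'e inequality). The singular values of an $M\times d$ standard Gaussian matrix with $M\le d$ lie within $\sqrt M+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$.

\section{Random-Subspace SQP with a Penalty Model}
For a penalty parameter $\tau>0$, set $g_0\equiv0$ and define the merit function
\begin{equation}\label{eq:merit}
\Phi(x):=f(x)+\tau\|[g(x)]_+\|_\infty=\max_{0\le i\le m}\big(f(x)+\tau g_i(x)\big).
\end{equation}
Algorithm~\ref{alg} applies to any maximum $\Psi=\max_{i\le M}F_i$ of smooth functions. Its subproblem is always feasible, so no subspace has to be rejected for infeasibility. We run it either on the $M=m+1$ pieces of~\eqref{eq:merit}, or with $M=1$ on the aggregate
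\begin{equation}\label{eq:ks}
\Phi_\theta(x):=\theta\log\textstyle\sum_{i=0}^m\exp\big((f(x)+\tau g_i(x))/\theta\big).
\end{equation}

\begin{algorithm}[ht]
\caption{Random-subspace SQP for $\Psi=\max_{i\le M}F_i$}\label{alg}
\KwIn{subspace dimension $d$, radius $\nu$, weight $\lambda$, threshold $\eta$, number of iterations $N_{\rm it}$}
$x_0\gets0$\;
\For{$t=0,\dots,N_{\rm it}-1$}{
Draw a standard Gaussian matrix $W=[w_1,\dots,w_d]\in\R^{n\times d}$\;
Set $(\hat a_i)_j=\big(F_i(x_t+\nu w_j)-F_i(x_t)\big)/\nu$ for all $i,j$\;
Let $\hat\alpha\in\R^d$ minimize $\hat Q(\alpha)=\max_i\big(F_i(x_t)+\ip{\hat a_i}{\alpha}\big)+\frac\lambda2\|\alpha\|^2$\;
Set $x_{t+1}=x_t+W\hat\alpha$ if $\Psi(x_t+W\hat\alpha)\le\Psi(x_t)-\eta$, and $x_{t+1}=x_t$ otherwise\;
}
\KwOut{a uniformly random one of $x_0,\dots,x_{N_{\rm it}-1}$}
\end{algorithm}

\section{Complexity Analysis}
Fix $G,L,\Delta>0$, $1\le r\le n$ and $\kappa\ge2$, and set $\tau=4\kappa$. We always take $0<\eps\le G$ and $\eps^2/L\le\delta\le\Delta$.

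\begin{assumption}[Smoothness]\label{ass:smooth}
Every $\phi\in\{f,g_1,\dots,g_m\}$ is $C^2$ and satisfies $\|\nabla\phi\|\le G$, $\|\nabla^2\phi\|\le L$ and $\|\nabla^2\phi\|_*\le rL$ on $\R^n$.
\end{assumption}

\begin{assumption}[Gap and constraint qualification]\label{ass:cq}
We have $\Phi(0)-\inf\Phi\le\Delta$. Whenever $\Phi(x)\le\Phi(0)+\Delta$, every convex combination of the gradients $\{\nabla g_i(x):g_i(x)>0\}$ has norm at least $G/\kappa$.
\end{assumption}

The second condition is a uniform constraint qualification of Mangasarian--Fromovitz type. It involves only violated constraints, so it permits equalities. Let $Q^\star(\eps,\delta)$ be the least number of evaluations with which some randomized algorithm finds an $(\eps,\delta)$-KKT point, with probability at least $2/3$, on every problem satisfying both assumptions.

\subsection{Upper Bound}
Call $x$ \emph{$(\eps,\bar\delta)$-stationary} for $\Psi=\max_{i\le M}F_i$ if some probability vector $\pi$ satisfies
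\begin{equation}\label{eq:stat}
\textstyle\|\sum_i\pi_i\nabla F_i(x)\|\le\eps,\qquad\sum_i\pi_i\big(\Psi(x)-F_i(x)\big)\le\bar\delta .
\end{equation}

\begin{lemma}[Decrease in one step]\label{lem:step}
Let each $F_i$ be $C^2$ with $\|\nabla F_i\|\le\bar G$, $\|\nabla^2F_i\|\le\bar L$ and $\|\nabla^2F_i\|_*\le\bar S$. Set
\[
\bar M=\min\{M,n\},\quad d=49\bar M,\quad\lambda=340(\bar S+\bar M\bar L),\quad\eta=\tfrac12\min\{\bar\delta,\ d\eps^2/(8\lambda)\}.
\]
Let $\nu>0$ be small enough in terms of these parameters and $n$. If $x=x_t$ is not $(\eps,\bar\delta)$-stationary, then the step is accepted with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projector onto an $\bar M$-dimensional subspace $\mathcal V$ containing all $\nabla F_i(x)$. With probability at least $0.9$, the $\bar M$ nonzero singular values of $\Pi W$ lie in $[\sqrt d/2,2\sqrt d]$. Condition on such a $\Pi W$.

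Let $Q$ be the model $\hat Q$ with $a_i=W^\top\nabla F_i(x)$ in place of $\hat a_i$. Let $\alpha$ be its minimizer and $\rho=\|\alpha\|$. These depend only on $\Pi W$. By minimax duality and the failure of~\eqref{eq:stat},
\begin{equation}\label{eq:model}
Q(\alpha)=\Psi(x)-\min_\pi\Big[\sum_i\pi_i\big(\Psi(x)-F_i(x)\big)+\frac1{2\lambda}\Big\|\sum_i\pi_ia_i\Big\|^2\Big]\le\Psi(x)-2\eta .
\end{equation}
The vector $v=\Pi W\alpha$ has norm at most $2\sqrt d\rho$, so
\[
F_i(x+v)\le F_i(x)+\ip{a_i}{\alpha}+2d\bar L\rho^2 .
\]
If $M\ge n$, then $v=W\alpha$. Otherwise $M=\bar M$, and $W\alpha-v$ is distributed as $\rho\xi$ with $\xi$ standard Gaussian in $\mathcal V^\perp$. The restriction of $F_i(x+v+\cdot)$ to $\mathcal V^\perp$ has gradient norm at most $\bar L\|v\|$ at $0$. Lemma~\ref{lem:gauss} and Chebyshev's inequality show that, with probability at least $0.9$, all $i$ satisfy
\[
F_i(x+W\alpha)-F_i(x+v)\le\rho^2\Big(\bar S/2+\sqrt{10\bar M(8d\bar L^2+9\bar L\bar S)}\Big)\le\rho^2(6\bar S+68\bar M\bar L).
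\]
In both cases the total curvature error is at most $\lambda\rho^2/2$. Thus $\Psi(x+W\alpha)\le Q(\alpha)\le\Psi(x)-2\eta$ by~\eqref{eq:model}.

Finally, the event $\|W\|_F^2\le10nd$ has unconditional probability at least $0.9$. On it, $\|\hat a_i-a_i\|\le e:=5\nu\bar Lnd$, and both $\alpha$ and $\hat\alpha$ have norm at most $(\bar G\sqrt{10nd}+e)/\lambda$. Strong convexity of $Q$ and $\hat Q$ gives $\lambda\|\alpha-\hat\alpha\|^2\le e(\|\alpha\|+\|\hat\alpha\|)$. Since $\Psi$ is $\bar G$-Lipschitz, a small enough $\nu$ ensures $\Psi(x+W\hat\alpha)\le\Psi(x+W\alpha)+\eta$. The three events hold together with probability at least $0.7$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:cq}, Algorithm~\ref{alg}, run on~\eqref{eq:merit} or on~\eqref{eq:ks}, achieves
\[
Q^\star(\eps,\delta)\le C\kappa^3\Big(rL+\min\Big\{nL,\ mL,\ \frac{G^2\log(m+1)}{\delta}\Big\}\Big)\frac{\Delta}{\eps^2}.
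\]
\end{theorem}

\begin{proof}
Set $\bar\delta=\delta/(5\kappa)$ and $\theta=\bar\delta/\log(m+1)$, so that $\Phi\le\Phi_\theta\le\Phi+\bar\delta$. In either run, at most $2\Delta/\eta$ steps are accepted, and all iterates satisfy $\Phi(x_t)\le\Phi(0)+\Delta$. By Lemma~\ref{lem:step}, the expected number of nonstationary iterates is at most $4\Delta/\eta$. With $N_{\rm it}=\lceil12\Delta/\eta\rceil$, the output is stationary with probability at least $2/3$. The number of evaluations is
\[
1+(d+1)N_{\rm it}\le C\big(\bar M\Delta/\bar\delta+(\bar S+\bar M\bar L)\Delta/\eps^2\big).
\]
For~\eqref{eq:merit} we may take $\bar L=5\kappa L$ and $\bar S=5\kappa rL$. Since $\delta\ge\eps^2/L$, this gives the first two terms of the minimum.

For~\eqref{eq:ks}, write $F_i=f+\tau g_i$ and $\pi_i\propto e^{F_i(x)/\theta}$. Then
\[
\textstyle\nabla\Phi_\theta=\sum_i\pi_i\nabla F_i,\qquad\nabla^2\Phi_\theta=\sum_i\pi_i\nabla^2F_i+\theta^{-1}\operatorname{Cov}_{i\sim\pi}(\nabla F_i).
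\]
So we may take $\bar L=\bar S=5\kappa rL+(5\kappa G)^2/\theta$, which gives the third term. Moreover, $\Phi_\theta-\sum_i\pi_iF_i$ is $\theta$ times the entropy of $\pi$, and hence at most $\bar\delta$. Thus $\|\nabla\Phi_\theta(x)\|\le\eps$ implies~\eqref{eq:stat} for $\Phi$.

It remains to pass from~\eqref{eq:stat} for $\Phi$ to Definition~\ref{def:kkt}. Set $\mu_i=\tau\pi_i$ and $v=\|[g(x)]_+\|_\infty$. The stationarity condition is immediate, and $\sum_{i=0}^m\mu_i(v-g_i(x))\le\bar\delta$. Let $\bar\pi$ be the total weight of the indices $i\ge0$ with $g_i(x)\le0$. Assumption~\ref{ass:cq} gives
\[
\tau\big((1-\bar\pi)G/\kappa-\bar\pi G\big)\le\|J_g(x)^\top\mu\|\le\eps+G\le2G .
\]
Hence $\bar\pi\ge1/(2+2\kappa)\ge1/\tau$, and $v\le\tau\bar\pi v\le\bar\delta$. Since $|g_i|\le(v-g_i)+v$, we also get $\sum_i\mu_i|g_i(x)|\le(1+\tau)\bar\delta\le\delta$.
\end{proof}

\subsection{A Polytope that Decodes a Secret}
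We now turn to the lower bound. The first ingredient is a fixed polytope with a random linear objective $Y$. Every near-maximizer displays a secret $s$ in its first $b$ coordinates, although linear measurements of $Y$ say almost nothing about $s$. We write $z(p)\in\R^b$ for the first $b$ coordinates of a vector $p$.

\begin{theorem}[Decodable secret sharing]\label{thm:share}
Let $D\ge101$ be odd, let $\ell,b\ge1$ be integers, and set
\[
N=41bD^\ell,\qquad B=41\cdot10^\ell\sqrt b,\qquad\beta=2^{-10(D/20)^\ell}.
\]
There is a polytope $P=\{p\in\R^{n_1}:\ip{a_i}{p}\le1,\ i\le m_1\}$, contained in the ball of radius $2$ about $0$, with $N\le n_1\le2N$, $\|a_i\|\le2\sqrt N$ and $m_1\le C_DN$, where $C_D$ depends only on $D$. There is also a random triple $(s,Y,p^\star)$ with the following properties.
\begin{enumerate}
\item[(i)] $s$ is uniform on $\{\pm b^{-1/2}\}^b$, $\|Y\|=1$, $p^\star\in P$, $z(p^\star)=s$ and $\ip{Y}{p^\star}=1$.
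\item[(ii)] $\|z(p)-s\|\le B(1-\ip Yp)$ for every $p\in P$.
\item[(iii)] $\big|\E[e^{\mathrm i\ip{\vartheta}{Y}}\mid s]-\E e^{\mathrm i\ip{\vartheta}{Y}}\big|\le b\beta$ for every $\vartheta\in\R^{n_1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sharing.} Identify the bits $0,1$ with the signs $+1,-1$, and take $\mathcal C,e,\mathcal E$ from Lemma~\ref{lem:code}. We use two ways to split the bit at a node among its children.
\begin{itemize}
\item A \emph{code gate} has $D$ children. They receive a uniform word of $\mathcal C$ if the bit is $0$, and of $e+\mathcal C$ if it is $1$.
\item A \emph{product gate} has $41$ children. They receive independent uniform strings $w,w'\in\F_2^{20}$ and the bit $w''$ for which $w''+\ip{w}{w'}$ equals the parent's bit.
\end{itemize}
Form a tree with $\ell$ layers of code gates followed by one layer of product gates. Take $b$ such trees, so that there are $N$ leaves and $n_1\le2N$ nodes. Give the roots independent uniform signs and split downward, with independent randomness at each gate. This assigns a sign $X_v$ to every node $v$.

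\emph{The polytope.} Introduce a real variable $\tilde p_v$ for every node. At each gate, require the tuple of parent and child variables to lie in the convex hull of the valid sign tuples together with the cube $[-\frac12,\frac12]^{1+\#\text{children}}$. This hull is described by at most $C_D$ inequalities $\ip{a}{\cdot}\le1$, and $\|a\|_1\le2$ because the hull contains the cube. Put the roots first, and set $p_v=\tilde p_v/\sqrt b$ at roots and $p_v=\tilde p_v/\sqrt N$ elsewhere. This defines $P$. Its points satisfy $\|p\|^2\le3$, and its rows have norm at most $2\sqrt N$. Let $p^\star$ correspond to $\tilde p=X$. Let $Y$ agree with $p^\star$ at the leaves and vanish elsewhere. Then (i) holds.

\emph{Decoding.} For $p\in P$, let $\epsilon_v=1-X_v\tilde p_v=|X_v-\tilde p_v|$. At a code gate, the parent's error is at most $10$ times the average error of its children. This inequality is affine in $\tilde p$, so it suffices to check it on the points that generate the hull. A valid tuple with the correct parent has parent error $0$. A valid tuple with the wrong parent has parent error $2$ and at least $D/10$ wrong children. A point of the cube has parent error at most $3/2$ and all child errors at least $1/2$.

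The same argument gives the factor $41$ at a product gate. So the error at each root is at most $41\cdot10^\ell$ times the average error at its leaves. The average error over all leaves is $1-\ip Yp$. Summing over the roots and dividing by $\sqrt b$ bounds $\|z(p)-s\|_1$, which proves (ii).

\emph{Secrecy.} Consider a subtree with $j$ code layers. Let $\beta_j$ be half the largest difference, over all frequencies, between the characteristic functions of its leaf signs under the two values of its root.

For $j=0$, this half-difference equals $\E[(-1)^{w''+\ip{w}{w'}}\phi]$, where now $w,w',w''$ are all uniform and $\phi$ is a product of unimodular functions of single bits. The expectation factors over $w''$ and the $20$ pairs $(w_i,w_i')$. Each pair contributes at most $2^{-1/2}$ in modulus, since the $2\times2$ Hadamard matrix has norm $\sqrt2$. Hence $\beta_0\le2^{-10}$.

For $j\ge1$, write the characteristic function below child $i$, given its sign $X_i$, as $u_i+X_iv_i$. Here $|u_i|\le1$ and $|v_i|\le\beta_{j-1}$. Expand the product over $i$. The mean of $\prod_{i\in S}X_i$ depends on the parent only if $S\in\mathcal E$, in which case it equals the parent's sign. The half-difference is therefore $\sum_{S\in\mathcal E}\prod_{i\in S}v_i\prod_{i\notin S}u_i$. If $\beta_{j-1}\le2^{-10}$, it follows that
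\[
\beta_j\le2^{D/2}\beta_{j-1}^{D/10}=(32\beta_{j-1})^{D/10}\le\beta_{j-1}^{D/20}.
\]
Thus $\beta_\ell\le\beta$. Each side of the difference in (iii) is a product of $b$ factors of modulus at most $1$, and corresponding factors differ by at most $\beta$. This proves (iii).
\end{proof}

An exact real number can encode all of $Y$. A small Gaussian perturbation, drawn once as part of the instance, prevents this. Fix an integer $q\ge2$ and set
\begin{equation}\label{eq:params}
\Lambda=140qB,\qquad\sigma=\frac1{2\Lambda\sqrt{n_1}},\qquad K=\Big\lfloor\frac{5(D/20)^\ell}{\log_2(2/\sigma)}\Big\rfloor,\qquad c=Y+\sigma\xi,
\end{equation}
where $\xi\sim\mathcal N(0,I_{n_1})$ is independent of the triple. Then $\|c-Y\|\le1/\Lambda$ except with probability $e^{-n_1/2}$.

\begin{lemma}[Adaptive measurements]\label{lem:meas}
Let $K\ge1$. A deterministic procedure observes $K$ adaptively chosen linear functionals of $c$ and then names a set $\mathcal A$ containing at most a fraction $\eta_0$ of the possible secrets. Then $\mathbb P(s\in\mathcal A)\le\eta_0+e^{-n_1/2}+0.01$.
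\end{lemma}

\begin{proof}
Since $K\le n_1$, Gram--Schmidt orthogonalization lets us assume that the functionals are orthonormal. For a sequence of answers $o\in\R^K$, let the rows of $O(o)$ be the functionals chosen along it. Given $(s,Y)$ and the earlier answers, each new answer contains a fresh $\mathcal N(0,\sigma^2)$ variable. So the density of $o$ given $(s,Y)$ is
\[
(2\pi\sigma^2)^{-K/2}e^{-\|o-O(o)Y\|^2/(2\sigma^2)}=(2\pi\sigma^2)^{-K/2}\,\E_{\vartheta\sim\mathcal N(0,\sigma^{-2}I_K)}\,e^{\mathrm i\ip{\vartheta}{o-O(o)Y}} .
\]
By Theorem~\ref{thm:share}(iii), the density of $o$ given $s$ differs pointwise from its unconditional density by at most $(2\pi\sigma^2)^{-K/2}b\beta$. Also, $o\in[-2,2]^K$ except with probability $e^{-n_1/2}$. Integrating over this cube gives
\[
\mathbb P(s\in\mathcal A)\le\eta_0+e^{-n_1/2}+b\beta(2/\sigma)^K .
\]
The choice of $K$ ensures $2/\sigma\le(2/\sigma)^K\le\beta^{-1/2}$. The last term is thus at most $b\beta^{1/2}\le b\sigma/2\le0.01$.
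\end{proof}

\subsection{Chaining the Secrets}
We next build one smooth function that forces an algorithm to recover $T=2^q$ secrets in order. Assume
\begin{equation}\label{eq:b}
b\ge8\log\big(100(q+1)T^2(K+1)\big),
\end{equation}
which implies $b\ge q$. Draw independent copies $(s_t,Y_t,p_t^\star,c_t)$ for $t=1,\dots,T$. Call the draw \emph{good} if $\|c_t-Y_t\|\le1/\Lambda$ for all $t$. This has probability at least $1-Te^{-n_1/2}\ge0.99$.

Fix a nondecreasing $C^2$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\rho\ge1$ and $y\in\R^b$, define
\[
\psi_\rho(h)=\int_{-\infty}^h\chi(v)\chi(\rho+2-v)\,dv,\qquad\omega(y)=\sqrt{1+\|y\|^2},\qquad h_t(y)=2\ip{s_t}{y}-\omega(y).
\]
The ramp $\psi_\rho$ vanishes for $h\le0$ and takes values in $[0,\rho+2]$. Its slope lies in $[0,1]$ and equals $1$ on $[1,\rho+1]$, and $|\psi_\rho''|\le C$. The function $h_t$ is concave and $3$-Lipschitz, with $\ip{\nabla h_t}{s_t}\ge1$ and $\|\nabla^2h_t\|_*\le b$.

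The variables are $p\in\R^{n_1}$ and $y_1,\dots,y_q\in\R^b$, and we abbreviate $z=z(p)$. Set $\rho_j=2^j\Lambda$ and $H_j=(14+4j)\rho_j$. We attach a reward $R_I$ to each dyadic block $I\subseteq\{1,\dots,T\}$. For a singleton,
\[
R_{\{t\}}=\Lambda\,\psi_{12}\big(\ip{c_t}{p}+7\big).
\]
A block $I$ of size $2^j$, $j\ge1$, has a left half $I^-$, a right half $I^+$, and a \emph{label} $t=\max I^-$. We set
\begin{equation}\label{eq:rec}
R_I=(1-\chi_I)R_{I^-}+\chi_I\,(R_{I^+}+H_{j-1})+2\psi_{\rho_j}\big(h_t(y_j)\big),\qquad\chi_I=\chi\Big(\frac{h_t(y_j)-1}{\rho_j}\Big).
\end{equation}
By induction, $R_I$ depends only on $p,y_1,\dots,y_j$, and $0\le R_I\le H_j$. Finally, let
\begin{equation}\label{eq:f0}
f_0(p,y)=\sum_{j=1}^q\omega(y_j-10z)-R_{\{1,\dots,T\}}(p,y).
\end{equation}
The vectors $y_j$ act as the digits of a binary counter that selects one objective $c_t$. Optimizing $c_t$ over $P$ moves $z$ to $s_t$. This pulls one digit into a hidden cone around $s_t$, and the counter advances.

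\begin{lemma}[Size of the derivatives]\label{lem:size}
Let $\Theta=10^\ell b^3$. For a good draw, $\|\nabla f_0\|\le C\Theta$ and $\|\nabla^2f_0\|_*\le C\Theta$ everywhere, and $f_0(0)-\inf f_0\le C\Theta T$.
\end{lemma}

\begin{proof}
A singleton has gradient norm at most $2\Lambda$ and Hessian trace norm at most $C\Lambda$. In~\eqref{eq:rec}, put $Z=R_{I^+}+H_{j-1}-R_{I^-}$. Then $0\le Z\le Cq\rho_j$, $\|\nabla\chi_I\|\le C/\rho_j$ and $\|\nabla^2\chi_I\|_*\le Cb/\rho_j$.

The gradient of $R_I$ is a convex combination of the gradients of its halves, plus $Z\nabla\chi_I+2\nabla(\psi_{\rho_j}\circ h_t)$. This extra term has norm at most $Cq$. Hence $\|\nabla R_I\|\le2\Lambda+Cq^2\le Cq\Lambda$. The Hessian of $R_I$ is the same convex combination of Hessians, plus
\[
\nabla\chi_I\nabla Z^\top+\nabla Z\nabla\chi_I^\top+Z\nabla^2\chi_I+2\nabla^2(\psi_{\rho_j}\circ h_t).
\]
This extra term has trace norm at most $Cqb$. Hence $\|\nabla^2R_I\|_*\le C\Lambda+Cq^2b$.

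The sum in~\eqref{eq:f0} adds at most $Cq$ to the gradient norm and $Cqb$ to the trace norm. The gap is at most $H_q\le Cq\Lambda T$. The claims follow from $q\le b$ and $q\Lambda\le C\Theta$.
\end{proof}

Call $(p,y)$ \emph{critical} if $\|\nabla_yf_0(p,y)\|\le1/2$ and
\begin{equation}\label{eq:crit}
\ip{\nabla_pf_0(p,y)}{p-p'}+20\Lambda\dist(p,P)\le\|p-p'\|+3\qquad\text{for all }p'\in P .
\end{equation}
The approximate KKT points of our hard instances will have this property.

\begin{theorem}[Critical points reveal the last secret]\label{thm:crit}
For a good draw, every critical point satisfies $\|z-s_T\|\le1/10$.
\end{theorem}

\begin{proof}
\emph{Step 1: a single objective is selected.} We descend from $I=\{1,\dots,T\}$ and maintain the following property of the current block $I$, of size $2^j$: at the given point, $R_I$ and $R_{\{1,\dots,T\}}$ have the same gradient in $(p,y_1,\dots,y_j)$. If $t$ is the label of $I$, then
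\begin{equation}\label{eq:grady}
\nabla_{y_j}f_0=\nabla\omega(y_j-10z)-\alpha_I\nabla h_t(y_j),\qquad\text{where }\alpha_I\ge2\psi_{\rho_j}'(h_t(y_j))\ge0,
\end{equation}
because $R_{I^+}+H_{j-1}\ge R_{I^-}$. If $h_t(y_j)\in[1,\rho_j+1]$, then $\ip{\nabla_{y_j}f_0}{s_t}\le1-2$, contradicting criticality. Thus either $h_t(y_j)<1$ and $\chi_I$ is locally $0$, or $h_t(y_j)>\rho_j+1$ and $\chi_I$ is locally $1$. We pass to $I^-$ in the first case and to $I^+$ in the second. The property is preserved, and we end at a singleton, which we now call $\{t\}$.

\emph{Step 2: its secret is decoded.} Let $\bar p$ be the projection of $p$ onto $P$, and let $\zeta=\|p-\bar p\|$. By Step 1, $\|\nabla_pf_0\|\le2\Lambda+10q\le3\Lambda-1$. Taking $p'=p_t^\star$ in~\eqref{eq:crit} gives $20\Lambda\zeta\le3\Lambda(\zeta+4)+3$, so $\zeta\le1$. Hence $\|p-p_t^\star\|\le5$ and $|\ip{c_t}{p}|\le6$, and the ramp in $R_{\{t\}}$ has slope $1$. It follows that
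\[
\ip{\nabla_pf_0}{p-p_t^\star}\ge\Lambda\ip{c_t}{p_t^\star-p}-10q\|z-s_t\| .
\]
By Theorem~\ref{thm:share}(i) and (ii),
\[
\ip{c_t}{p_t^\star-p}\ge1-\ip{Y_t}{\bar p}-\zeta-5/\Lambda\ge\|z-s_t\|/B-2\zeta-5/\Lambda .
\]
Since $\Lambda=140qB$, inequality~\eqref{eq:crit} now yields $130q\|z-s_t\|+18\Lambda\zeta-5\le8$. Thus $\|z-s_t\|\le1/10$.

\emph{Step 3: it is the last one.} Suppose $t<T$. Let $I$, of size $2^j$, be the last block at which the descent went left. All later moves went right, so the label of $I$ is $t$, and $h_t(y_j)<1$. On the other hand, $h_t(10z)\ge h_t(10s_t)-3>6$. So $v=10z-y_j$ has norm greater than $5/3$, and $\ip{\nabla h_t(y_j)}{v}>0$ by concavity. Then~\eqref{eq:grady} gives
\[
\ip{\nabla_{y_j}f_0}{v}\le-\|v\|^2/\omega(v)<-\|v\|/2,
\]
which contradicts criticality.
\end{proof}

Say that $(p,y)$ \emph{hits} the index $t$ if $\ip{w}{s_t}>\|w\|/2$ for some $w\in\{z,y_1,\dots,y_q\}$. Any point with $\|z-s_T\|\le1/5$ hits $T$. By Hoeffding's inequality, a point independent of $s_t$ hits $t$ with probability at most $(q+1)e^{-b/8}$.

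\begin{theorem}[The secrets must be found in order]\label{thm:query}
Let a deterministic algorithm generate at most $T(K+1)/2$ points, each from the values of $f_0$ at the earlier ones. With probability at least $0.9$ over the draw, none of them hits $T$.
\end{theorem}

\begin{proof}
Define $f^{(t)}$ by~\eqref{eq:f0}, but with $R_I=R_{I^-}$ for every block whose label is at least $t$. This removes every singleton $\{t'\}$ with $t'>t$, because the smallest block containing $t$ and $t'$ has label at least $t$ and has $t'$ in its right half. Hence $f^{(t)}$ depends only on $s_1,\dots,s_{t-1}$ and $c_1,\dots,c_t$, and it depends on $c_t$ only through $\ip{c_t}{p}$. At a point that hits no index $t'\ge t$, we have $h_{t'}(y_j)<0$ for all such $t'$ and all $j$. So $f_0=f^{(t)}$ there.

Run the algorithm against a modified oracle with a counter $t$, initially $1$. When a point hits the current $t$, the counter increases by one. The point is then answered with $f^{(t)}$, for the updated $t$. The run stops if the counter reaches $T+1$.

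Call it a \emph{jump} if a point hits an index larger than the counter's value when the point was issued. Until the counter reaches $t'$, the run is independent of $s_{t'}$. By~\eqref{eq:b}, a jump therefore occurs with probability at most $T^2(K+1)(q+1)e^{-b/8}\le0.01$. Without a jump, the modified run agrees with the true one, and a point that hits $T$ brings the counter to $T+1$.

Let \emph{phase $t$} consist of the points issued while the counter equals $t$. Call it \emph{short} if it is completed with at most $K$ points. Suppose $K\ge1$, since otherwise no phase is short. Condition on the data of all indices below $t$. This determines whether phase $t$ starts and, if so, the run up to the first answer from $f^{(t)}$. From there, answer with $f^{(t)}$ regardless of hits. The next $K$ points are determined by at most $K$ linear measurements of $c_t$, and if the phase is short, one of them hits $t$. By Lemma~\ref{lem:meas} and~\eqref{eq:b}, this has probability at most
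\[
K(q+1)e^{-b/8}+e^{-n_1/2}+0.01\le0.03 .
\]
By Markov's inequality, fewer than $T/2$ phases are short with probability at least $0.94$. In that case, completing all $T$ phases takes more than $T(K+1)/2$ points.
\end{proof}

\subsection{Lower Bound and Optimal Rates}

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\gamma\in(0,1/4)$ there is a constant $C_\gamma$ with the following property. Set
\[
k=\min\Big\{n,\ m,\ \frac{G^2}{\eps^2}\Big\},\qquad\Xi=C_\gamma\,k^\gamma\log^{16}\frac{(r+k)L\Delta}{\eps^2}.
\]
If $\delta\ge\eps^2/L$ and $\min\{n,\,G/\eps,\,\Delta/\delta\}\ge\Xi$, then
\[
Q^\star(\eps,\delta)\ge\frac1\Xi\Big(\frac{rL\Delta}{\eps^2}+\frac{k\Delta}{\delta}\Big).
\]
The bound holds even for a single list of affine constraints that is known to the algorithm.
\end{theorem}

\begin{proof}
We build two families of instances, one for each term. In both we take
\[
b=\big\lceil200\log\big((r+k)L\Delta/\eps^2\big)\big\rceil .
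\]
The choices below satisfy $q+1\le T\le L\Delta/\eps^2$ and $K+1\le104(r+k)$, so~\eqref{eq:b} holds. They also satisfy $\log_2(2/\sigma)\le Cb$.

Each family is first described in normalized units. We then replace every function $\phi$ by $x\mapsto A\phi(2\eps x/A)$ for a suitable $A>0$. This multiplies values by $A$, gradients by $2\eps$ and Hessians by $4\eps^2/A$. An $(\eps,\delta)$-KKT point of the scaled problem corresponds to a $(1/2,\delta/A)$-KKT point of the normalized one. Unused variables are added to reach dimension $n$.

In both families, an evaluation can be computed from one value of $f_0$. We will check that every good draw satisfies Assumptions~\ref{ass:smooth} and~\ref{ass:cq}, and that every approximate KKT point is critical. An algorithm with success probability $2/3$ then has a seed for which its output hits $T$ with probability at least $0.66$, by Theorem~\ref{thm:crit}. Counting the output as one more point, Theorem~\ref{thm:query} gives $Q^\star+1>T(K+1)/2$. Since $T\ge4$,
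\begin{equation}\label{eq:count}
Q^\star\ge\frac{T(K+1)}4\ge\frac{T(D/20)^\ell}{Cb}.
\end{equation}

\emph{The curvature term.} Take $\ell=1$, and let $D$ be the least odd integer with $D\ge\max\{101,r/(200b)\}$. Then $n_1\le r/2+Cb$, so $n_1+qb\le n$. All constraints are the constant $-1$. The function
\[
U_0(p)=\min_{p'\in P}\sqrt{1+(20\Lambda)^2\|p-p'\|^2}-1
\]
is the infimal convolution of a smooth convex function with the indicator of $P$. It is therefore convex and $20\Lambda$-Lipschitz, with a $(20\Lambda)^2$-Lipschitz gradient. Let $U$ be its convolution with a smooth symmetric probability density supported in the ball of radius $1/(20\Lambda)$. Then $U$ is smooth and has the same properties. Moreover, $U\le1$ on $P$, and $U\ge U_0\ge\max\{0,20\Lambda\dist(\cdot,P)-1\}$.

Set $f=f_0+U$. If $\|\nabla f(p,y)\|\le1/2$, convexity of $U$ gives
\[
\ip{\nabla_pf_0}{p-p'}+U(p)-U(p')\le\|p-p'\|/2\qquad\text{for }p'\in P,
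\]
so the point is critical. By Lemma~\ref{lem:size} and $\Lambda^2\le Cb^3$, the gradient and Hessian of $f$ have norm at most $Cb^3$. The trace norm is at most $Cb^3n_1\le Cb^4r$, and the gap is at most $Cb^3T$.

Choose $A=Cb^4\eps^2/L$, and let $T$ be the largest power of two not exceeding $L\Delta/(C'b^7\eps^2)$, with $C$ and then $C'$ large absolute constants. For $C_\gamma$ large, the hypotheses give $T\ge4$ and the gradient bound $G$. Both assumptions thus hold, and~\eqref{eq:count} yields
\begin{equation}\label{eq:rterm}
Q^\star\ge\frac{rL\Delta}{Cb^9\eps^2}.
\end{equation}

\emph{The constraint term.} Fix an odd $D\ge101$ with $(100D)^\gamma\ge2\cdot10^5$, and a constant $C_1$ that is large in terms of $D$. If $k<100DC_1b^7$, then $\delta\ge\eps^2/L$ and~\eqref{eq:rterm} already give $k\Delta/\delta\le CDC_1b^{16}Q^\star$. Otherwise, let $\ell\ge1$ be the largest integer with
\begin{equation}\label{eq:ell}
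C_1(100D)^\ell b^7\le k .
\end{equation}
Set $\Gamma=G/(4\eps)$, add a scalar variable $u$, and consider
\begin{equation}\label{eq:hard}
\min_{p,y,u}\ f_0(p,y)+\Gamma u\quad\text{s.t.}\quad-\Gamma u\le0,\qquad80\Lambda\big(\ip{a_i}{p}-1\big)-\Gamma u\le0\quad(i\le m_1).
\end{equation}
The constraints are affine and do not depend on the draw. By~\eqref{eq:ell}, there are at most $k$ variables and at most $k$ constraints. We repeat constraints to reach $m$.

Since $\Theta^2N=41(100D)^\ell b^7$ and $k\le16\Gamma^2$, inequality~\eqref{eq:ell} also gives $\Gamma\ge160\Lambda\sqrt N$ and, for a good draw, $\Gamma\ge\sup\|\nabla f_0\|$. So all gradients have norm at most $G$ after scaling. Every scaled constraint gradient has $u$-component $-G/2$, which gives the constraint qualification. The origin is feasible and $\Phi\ge f_0$, so the normalized gap is at most $C\Theta T$.

Choose $A=C\Theta\delta$, with $C$ large enough that the scaled Hessian has trace norm at most $\eps^2/\delta\le L$. Let $T$ be the largest power of two not exceeding $\Delta/(C'\Theta^2\delta)$, with $C'$ large enough that the scaled gap is at most $\Delta$. Both assumptions now hold. We have $T\ge4$, because $\Theta^2=100^\ell b^6\le k^\gamma b^6$ and $\Delta/\delta\ge\Xi$.

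As $\delta/A\le1$, it suffices to show that every $(1/2,1)$-KKT point $(p,y,u)$ of~\eqref{eq:hard} is critical. The constraints do not involve $y$, so $\|\nabla_yf_0\|\le1/2$. Fix $p'\in P$, and take the inner product of the Lagrangian gradient with $(p-p',0,u)$. This gives
\[
\ip{\nabla_pf_0}{p-p'}+\Gamma u+\sum_i\mu_i\big(g_i(p,u)-g_i(p',0)\big)\le\tfrac12\|p-p'\|+\tfrac12|u| .
\]
The sum is at least $-1$, since $g_i(p',0)\le0$ and $\sum_i\mu_i|g_i(p,u)|\le1$. Let $t=\max\{1,\max_i\ip{a_i}{p}\}$. Then $p/t\in P$, so $\dist(p,P)\le2(t-1)$. Approximate feasibility thus gives $\Gamma u\ge40\Lambda\dist(p,P)-1$. Treating $u\ge0$ and $u<0$ separately and using $\Gamma\ge1$, we obtain
\[
\Gamma u-|u|/2\ge20\Lambda\dist(p,P)-3/2 .
\]
These inequalities prove~\eqref{eq:crit}.

By~\eqref{eq:count}, the maximality of $\ell$, and $(2\cdot10^5)^\ell\le k^\gamma$,
\[
Q^\star\ge\frac{(100D)^\ell}{(2\cdot10^5)^\ell}\cdot\frac{\Delta}{Cb^7\delta}\ge\frac{k^{1-\gamma}\Delta}{CDC_1b^{14}\delta}.
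\]
Taking the larger of this bound and~\eqref{eq:rterm} completes the proof.
\end{proof}

\begin{corollary}[Optimal exponents]\label{cor}
Fix $G,L,\Delta,r,\kappa$ and $a,a'>0$. Let $m=\lceil\eps^{-a}\rceil$ and $n\ge\eps^{-a'}$, and let $\eps\to0$. Then
\[
Q^\star(\eps,\eps^2/L)=\min\{n,m,\eps^{-2}\}\;\eps^{-2+o(1)} .
\]
If moreover $a,a'\ge2$, then $Q^\star(\eps,\eps)=\eps^{-3+o(1)}$. Both statements remain true for the subclass of problems with known affine constraints.
\end{corollary}

\begin{proof}
For each fixed $\gamma\in(0,1/4)$, the hypotheses of Theorem~\ref{thm:lower} hold for all small $\eps$, and $\Xi\le\eps^{-3\gamma}$. Compare the resulting bound with Theorem~\ref{thm:upper}, and let $\gamma$ tend to $0$.
\end{proof}

\begin{remark}[On the subspace dimension]
Take $\delta=\eps^2/L$ and $m\le\min\{n,G^2/\eps^2\}$. First-order SQP uses $O(L\Delta/\eps^2)$ steps for fixed $\kappa$. Under the hypotheses of Theorem~\ref{thm:lower}, every zeroth-order method needs $m^{1-o(1)}$ times as many evaluations, up to logarithms. The growth of the subspace dimension with $m$ in~\cite{ZZ} therefore reflects a cost of the problem itself. A method that probes far fewer directions per iteration must take correspondingly more iterations.
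\end{remark}

\begin{remark}[The gradient mapping]
For a known convex feasible set $\Omega$, one often asks for $x\in\Omega$ with $L\|x-x^+\|\le\eps/2$, where $x^+$ is the projection of $x-\nabla f(x)/L$ onto $\Omega$. In our instances, $x^+$ is then an $(\eps,0)$-KKT point. Its distance from $x$ in normalized units is at most $\eps^2/(LA)\le1/10$, so $x$ also hits $T$. Theorem~\ref{thm:lower} with $\delta=\eps^2/L$ thus holds for this criterion as well.
\end{remark}

\section{Conclusion and Future Work}
A bound on the Hessian trace norm removes the ambient dimension from the cost of zeroth-order optimization, but constraints introduce a cost of their own, even when they are linear and known. Under Assumptions~\ref{ass:smooth} and~\ref{ass:cq} and the size conditions of Theorem~\ref{thm:lower}, we determined this cost up to logarithms and a factor $k^{o(1)}$ when $\delta=\eps^2/L$ or $n,m\ge G^2/\eps^2$. In these regimes random-subspace SQP, with aggregation when the constraints are many, is nearly optimal.

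Our bounds do not match when $\delta\gg\eps^2/L$ and $\min\{n,m\}\ll G^2/\eps^2$. It also remains to decide whether the factor $k^{o(1)}$ can be removed, and whether structured feasible sets such as boxes are easier than general polyhedra.

\appendix
\section*{Appendix}
The first lemma is close to estimates used in~\cite{Aki} for unconstrained problems.

\begin{lemma}[Gaussian perturbations]\label{lem:gauss}
Let $\phi$ be $C^2$ on a Euclidean space, with $\|\nabla^2\phi\|\le L$ and $\|\nabla^2\phi\|_*\le S$. For a standard Gaussian $\xi$ and $\rho\ge0$,
\[
|\E\phi(\rho\xi)-\phi(0)|\le S\rho^2/2,\qquad\operatorname{Var}\phi(\rho\xi)\le2\rho^2\|\nabla\phi(0)\|^2+9\rho^4LS .
\]
\end{lemma}

\begin{proof}
Let $e(x)=\E\phi(x+\rho\xi)-\phi(x)$. Since $\frac{d}{dt}\E\phi(x+\sqrt t\,\xi)=\frac12\E\operatorname{tr}\nabla^2\phi(x+\sqrt t\,\xi)$, we have $|e|\le S\rho^2/2$ everywhere. The gradient of $e$ is $2L$-Lipschitz, so a gradient step from $0$ decreases $e$ by at least $\|\nabla e(0)\|^2/(4L)$. Hence $\|\nabla e(0)\|^2\le4LS\rho^2$.

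Apply the Poincar\'e inequality to each partial derivative of $\phi$, and use $\|\nabla^2\phi\|_F^2\le LS$. This gives
\[
\E\|\nabla\phi(\rho\xi)\|^2\le\|\nabla\phi(0)+\nabla e(0)\|^2+\rho^2LS\le2\|\nabla\phi(0)\|^2+9\rho^2LS .
\]
The Poincar\'e inequality for $\phi$ itself completes the proof.
\end{proof}

The second lemma is a Gilbert--Varshamov bound for a code and its dual, as in~\cite{CS}. We identify subsets of $\{1,\dots,D\}$ with vectors in $\F_2^D$.

\begin{lemma}[A code with two large distances]\label{lem:code}
For every odd $D\ge101$ there are a subspace $\mathcal C\subset\F_2^D$ and a vector $e\notin\mathcal C$ such that the set $\mathcal E=\{S\in\mathcal C^\perp:\ip Se=1\}$ has at most $2^{D/2}$ elements, and every vector in $(e+\mathcal C)\cup\mathcal E$ has Hamming weight at least $D/10$.
\end{lemma}

\begin{proof}
Write $D=2j+1$. Draw a uniformly random basis $e_1,\dots,e_D$ of $\F_2^D$. Its dual basis $e_1^*,\dots,e_D^*$ is also uniformly random. Set $e=e_1$ and $\mathcal C=\operatorname{span}(e_2,\dots,e_{j+1})$. Then $\mathcal E=e_1^*+\operatorname{span}(e_{j+2}^*,\dots,e_D^*)$ has $2^j$ elements.

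Each of the $2^{j+1}$ linear combinations that make up $e+\mathcal C$ and $\mathcal E$ is uniform among the nonzero vectors. The binary entropy of $1/10$ is less than $0.47$, so at most $2^{0.47D}$ vectors have weight below $D/10$. The probability that some combination has such a weight is at most $2^{j+1}2^{0.47D}/2^{D-1}=2^{1.5-0.03D}<1$.
\end{proof}

\end{document}
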